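\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{enumitem}

\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ex}[thm]{Example}
\newtheorem{assumption}[thm]{Assumption}

\renewcommand{\d}{{\rm d}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{The exact order of the MCMC integration error for $L^p$ functions, with or without a spectral gap}
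\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the worst-case absolute mean error of Markov chain Monte Carlo (MCMC) on the unit ball of $L^p$, where $p\in(1,2]$. For every chain with an invariant distribution and every sample size $n$ we bound this error by the bias plus a quantity which compares the measure of sets with their capacity. No spectral gap or mixing condition is needed. For every reversible chain with a positive Markov operator the bound is exact up to an absolute constant. Under the gap condition of Hofstadler we recover his rate $n^{1/p-1}$, but the initial distribution now enters only through a term of order $1/n$. We also prove that this condition is necessary for that rate, whether or not the chain is reversible.
\end{abstract}

\noindent
\textbf{Classification:} 65C05; 60J22; 60J45

\section{Introduction}
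Let $\pi$ be a probability measure on a space $(\cX,\mathcal F_\cX)$ and let $f\colon\cX\to\R$ be integrable. When $\pi$ cannot be sampled directly, the integral $\pi(f)=\int_\cX f\,\d\pi$ is usually computed by Markov chain Monte Carlo (MCMC). One simulates a chain $(X_n)_{n\in\N}$, with initial distribution $\nu$ and a $\pi$-invariant kernel $K$, and returns
\[
S_nf=\frac1n\sum_{j=1}^nf(X_j).
\]
If we only know that $f\in L^p(\pi)$ for some $p\in(1,2]$, then the mean squared error may be infinite. A natural criterion is then the worst-case \textit{absolute mean error}
\begin{equation}\label{equ:error}
e_n=\sup_{\norm{f}_{L^p(\pi)}\le1}\E_\nu\left[\vert S_nf-\pi(f)\vert\right].
\end{equation}
We write $q$ for the conjugate exponent, so $1/q=1-1/p$. In general $e_n$ cannot decay faster than $n^{-1/q}$, see \cite[Section 2.2.9]{Nov88}.

Rudolf and Schweizer \cite{RS15} obtained this rate for reversible uniformly ergodic chains, and came arbitrarily close to it for chains with a spectral gap. Hofstadler \cite[Theorem 2.3]{Hof25} removed the loss in the exponent. He proved that if $\Id-K$ has an inverse of norm $s<\infty$ on the centred functions in $L^2(\pi)$, then
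\begin{equation}\label{equ:hofstadler}
e_n\le 2^{2/p-1}M_q\left(\frac{8s^2}{n}\right)^{1/q},\qquad M_q=\Big\Vert\frac{\d\nu}{\d\pi}\Big\Vert_{L^q(\pi)}.
\end{equation}
The number $1/s$ is the singular value gap of Chatterjee \cite{Cha23}. His variance bound \cite[Theorem 1.2]{Cha23}, stated for finite state spaces, can be inserted into the proof of \eqref{equ:hofstadler} and turns $8s^2$ into $4s$. We therefore regard a bound of order $M_q(s/n)^{1/q}$ as known. Further work on this gap concerns variances, relaxation times and Bernstein inequalities, see \cite{EL26,HL24,Xu26,Zhu26}. For chains without a gap there are upper bounds based on drift conditions \cite{LMN13}, mixing coefficients \cite{Rio17} or weak Poincar\'e inequalities \cite{ALPW22}. We are not aware of a result which determines the order of \eqref{equ:error} for each given chain.

The aim of this paper is to provide such a result. Let $b_n$ be the worst-case bias of $S_nf$ on the unit ball of $L^p(\pi)$, let $\capa(A,B)$ be the capacity between disjoint sets $A$ and $B$, and put
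\[
\Gamma_n=\sup_{A,B\colon\pi(B)\ge1/4}\ \frac{\pi(A)^{1/q}}{\sqrt{1+n\capa(A,B)}}.
\]
Our main result, Theorem \ref{thm:main}, states that
\begin{equation}\label{equ:intro_main}
c\,(\Gamma_n+b_n)\le e_n\le70\,\Gamma_n+8\,b_n .
\end{equation}
The upper bound holds for every chain. The lower bound holds for every reversible chain with a positive Markov operator, and $c>0$ depends on none of $K,\pi,\nu,p,n$. If $s<\infty$, then \eqref{equ:intro_main} yields, with an absolute constant $C$,
\[
e_n\le C\left(\Big(\frac sn\Big)^{1/q}+\frac{q\,s\,M_q}{n}\right),
\]
so the factor $M_q$ in \eqref{equ:hofstadler} disappears from the leading term. For arbitrary chains we also characterise each polynomial rate up to $n^{-1/2}$. In particular, $e_n=O(n^{-1/q})$ holds \textit{if and only if} $s<\infty$.

Let us describe the method. The proofs in \cite{Hof25,RS15} interpolate between an $L^1$ bound and a bound for the mean squared error. Without a gap the latter need not tend to zero uniformly on the unit ball of $L^2(\pi)$, so we argue by duality. The error is controlled by the $L^q$ norm of a function $u$, and testing the estimator on a sum of equilibrium charges bounds the capacities of all dyadic level sets of $u$ at once. This is modelled on the capacitary inequality of Maz'ya \cite{Maz11}, see \cite{SS19} for reversible chains and \cite{BCR05} for the link to weak Poincar\'e inequalities. Our version needs neither reversibility nor stationarity. For the lower bound we combine a martingale approximation with time reversal, as in the forward-backward decomposition of Lyons and Zheng \cite{LZ88}. The use of a martingale square function at this point is in the spirit of work on Markov cotype \cite{Bal92,MN13}.

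Section \ref{sec:results} contains the setting, the theorems and their discussion. The theorems are proved in Section \ref{sec:proofs}.

\section{Two-sided error bounds for MCMC integration}\label{sec:results}
We first fix the notation. Let $\cX$ be a Polish space with Borel $\sigma$-algebra $\mathcal F_\cX$. Let $K$ be a Markov kernel with invariant distribution $\pi$, where $\pi$ is not a point mass. Irreducibility is not required. Under $\PP_\nu$ the chain has kernel $K$ and $X_1\sim\nu$, and we write $\PP_x$ if $X_1=x$. All sets and functions are measurable.

The norm of $L^r(\pi)$ is denoted by $\norm{\cdot}_r$, the inner product of $L^2(\pi)$ by $\langle\cdot,\cdot\rangle$, and $L_0^2(\pi)=\{f\in L^2(\pi)\colon\pi(f)=0\}$. The Markov operator $K$ and its adjoint $K^*$ are contractions on each $L^r(\pi)$. We set
\[
\cE(u)=\langle u,(\Id-K)u\rangle,\qquad s=\norm{(\Id-K)^{-1}}_{L_0^2(\pi)\to L_0^2(\pi)},
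\]
with $s=\infty$ if there is no bounded inverse. Note that $s\ge1/2$.

Throughout, $p\in(1,2]$ and $q\in[2,\infty)$ are conjugate and, as in \eqref{equ:hofstadler}, $\nu$ has a density $h=\frac{\d\nu}{\d\pi}\in L^q(\pi)$. Then $X_j$ has the density $h_j=(K^*)^{j-1}h$. With $\bar h_n=\frac1n\sum_{j=1}^nh_j$, the worst-case bias is
\[
b_n=\sup_{\norm f_p\le1}\left\vert\E_\nu[S_nf]-\pi(f)\right\vert=\norm{\bar h_n-1}_q.
\]
Clearly $b_n\le e_n$, and $b_n=0$ if $\nu=\pi$.

Let $\tau_A=\inf\{j\ge1\colon X_j\in A\}$. The \textit{equilibrium potential} and the \textit{capacity} of two disjoint sets $A,B$ are
\[
w_{A,B}(x)=\PP_x(\tau_A<\tau_B),\qquad\capa(A,B)=\int_BKw_{A,B}\,\d\pi,
\]
cf. \cite[Section 14]{Lan19}. Thus $\capa(A,B)$ is the mean number of passages from $B$ to $A$ per step of the stationary chain. We call a pair $(A,B)$ of disjoint sets \textit{admissible} if $\pi(A)>0$ and $\pi(B)\ge1/4$, and define
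\begin{equation}\label{equ:Gamma}
\Gamma_n=\sup_{(A,B)\text{ admissible}}\ \frac{\pi(A)^{1/q}}{\sqrt{1+n\capa(A,B)}}.
\end{equation}
This quantity does not depend on $\nu$. The following condition is used only for the lower bound at a fixed $n$.

\begin{assumption}\label{ass:positive}
The kernel $K$ is reversible w.r.t. $\pi$, and $\langle u,Ku\rangle\ge0$ for all $u\in L^2(\pi)$.
\end{assumption}

\begin{rem}
Assumption \ref{ass:positive} says nothing about the speed of mixing. It holds for the lazy version of any reversible kernel, and for hit-and-run, random scan Gibbs and simple slice samplers, see \cite{RU13}.
\end{rem}

We can now state the main result.

\begin{thm}\label{thm:main}
For every kernel $K$ as above and every $n\in\N$ we have
\[
e_n\le70\,\Gamma_n+8\,b_n .
\]
If Assumption \ref{ass:positive} holds, then also $e_n\ge c\,(\Gamma_n+b_n)$ for every $n\in\N$, where $c>0$ is an absolute constant.
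\end{thm}

The lower bound cannot hold for all chains. For the deterministic rotation of $\Z/N\Z$ one has $e_n=0<\Gamma_n$ whenever $N$ divides $n$, and for $N=2$ this chain is even reversible. Nevertheless, capacities and bias determine the rate of convergence of every chain.

\begin{thm}\label{thm:rates}
Let $\gamma\in(0,1/2]$ and let $H_\gamma\in(0,\infty]$ be the supremum of $\pi(A)^{1/q}\capa(A,B)^{-\gamma}$ over all admissible pairs. Then, for every kernel $K$,
\[
\max\Big\{\frac{H_\gamma}{400},\ \sup_{n\in\N}n^\gamma b_n\Big\}\le\sup_{n\in\N}n^\gamma e_n\le70\,H_\gamma+8\sup_{n\in\N}n^\gamma b_n .
\]
\end{thm}

The case $\gamma=1/q$ leads to a sharper form of \eqref{equ:hofstadler} and to its converse.

\begin{thm}\label{thm:gap}
If $s<\infty$, then for every $n\in\N$
\begin{equation}\label{equ:gap_upper}
e_n\le70\left(\frac{16s}{n}\right)^{1/q}+8\min\Big\{1,\frac{6qs}{n}\Big\}\norm{h-1}_q .
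\end{equation}
Conversely, for every kernel $K$ and every $\nu$ as above,
\begin{equation}\label{equ:gap_lower}
\sup_{n\in\N}n^{1/q}e_n\ge\frac{s^{1/q}}{2800}.
\end{equation}
Hence $e_n=O(n^{1/p-1})$ if and only if $s<\infty$.
\end{thm}

\begin{rem}
We have $\min\{1,6qs/n\}\le\sqrt{12}\,(s/n)^{1/q}$ and $\norm{h-1}_q\le2M_q$. So \eqref{equ:gap_upper} implies \eqref{equ:hofstadler}, with $s$ in place of $s^2$, up to an absolute factor. For fixed $p$, the sample size which guarantees an error $\varepsilon$ drops from order $s(M_q/\varepsilon)^q$ to order $s(\varepsilon^{-q}+M_q/\varepsilon)$. Under a spectral gap, bounds with a separate term for $\nu$ appear in \cite{RS15,Rud12}, at the price of a loss in the exponent or of more than two moments. Our numerical constants are not optimised. For small $s$ and $M_q$ the right-hand side of \eqref{equ:hofstadler} is the smaller one, and the value $c=2^{-52}$ which our proof gives is only meant to show uniformity.
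\end{rem}

\begin{rem}
Both terms in \eqref{equ:gap_upper} are needed. Let $\pi$ have no atoms, $1\le s\le n$, and $Kf=(1-1/s)f+\pi(f)/s$. Then $b_n\ge\frac{s}{2n}\norm{h-1}_q$, and a set with $\pi(A)=\frac s{2n}$, paired with its complement, shows $\Gamma_n\ge\frac12(s/n)^{1/q}$. By Theorem \ref{thm:main}, the bound \eqref{equ:gap_upper} is attained up to absolute constants and the factor $q$ in the second term.
\end{rem}

\begin{rem}
A burn in of length $n_0$ replaces $\nu$ by $\nu K^{n_0}$, which changes $b_n$ but not $\Gamma_n$. Under Assumption \ref{ass:positive} the error is therefore always comparable to the error of the stationary chain plus the bias. In particular, no choice of $\nu$ or $n_0$ beats the stationary start by more than an absolute factor.
\end{rem}

\begin{rem}
Known functional inequalities give bounds for $\Gamma_n$. Suppose that $\Var_\pi(w)\le t\,\cE(w)+\rho(t)$ for all $t>0$ and all $w$ with values in $[0,1]$. This is a weak Poincar\'e inequality, cf. \cite{ALPW22}. For $w=w_{A,B}$ we have $\Var_\pi(w)\ge\pi(A)\pi(B)$ and, by Lemma \ref{lem:capacity} below, $\cE(w)=\capa(A,B)$. It follows that $\Gamma_n\le\inf_{t>0}(4\max\{t/n,\rho(t)\})^{1/q}$.
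\end{rem}

We close this section with a chain to which \eqref{equ:hofstadler} does not apply.

\begin{ex}
Consider the independent Metropolis--Hastings algorithm with proposal $\mu$ and weight $\omega=\frac{\d\pi}{\d\mu}>0$. Its accepted moves are described by the kernel $\min\{1/\omega(x),1/\omega(y)\}\,\pi(\d y)$. Assumption \ref{ass:positive} holds because the minimum is a positive semidefinite kernel on $(0,\infty)$. Suppose that $\pi(\omega>t)\asymp t^{-\eta}$ as $t\to\infty$, for some $\eta>0$, and that $h$ is bounded. We claim that
\[
e_n\asymp n^{-\gamma}\quad\text{as }n\to\infty,\qquad\text{where }\gamma=\frac{\eta}{1+\eta}\Big(1-\frac1p\Big).
\]
Given an admissible pair, choose $t\asymp\pi(A)^{-1/\eta}$ with $\pi(\omega>t)\le\pi(A)/8$. Then $\capa(A,B)\ge\int_BK(x,A)\,\pi(\d x)\ge\pi(A)/(10t)$. So $H_\gamma<\infty$, and $\Gamma_n\le H_\gamma n^{-\gamma}$. On the other hand, $A=\{\omega>t\}$ satisfies $\capa(A,A^c)\le\pi(A)/t$, and the choice $t=n^{1/(1+\eta)}$ shows $\Gamma_n\asymp n^{-\gamma}$. Finally, Theorem \ref{thm:main} for $\nu$ and for $\pi$, together with $\PP_\nu\le\norm h_\infty\PP_\pi$, gives $c\,\Gamma_n\le e_n\le70\norm h_\infty\Gamma_n$.
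\end{ex}

\section{Proofs}\label{sec:proofs}
We prove the upper bound first, then the lower bounds, and then relate capacities and bias to $s$. The three theorems are deduced at the end. For disjoint sets $A,B$ define the nonnegative functions
\[
\alpha_{A,B}=\one_A\,(1-Kw_{A,B}),\qquad\beta_{A,B}=\one_B\,Kw_{A,B}.
\]
The first lemma collects standard facts.

\begin{lem}\label{lem:capacity}
Let $A,B$ be disjoint, and write $w,\alpha,\beta$ for the associated functions.
\begin{enumerate}[label=(\roman*)]
\item We have $(\Id-K)w=\alpha-\beta$ and $\pi(\alpha)=\pi(\beta)=\cE(w)=\capa(A,B)$.
\item The potential is increasing in $A$ and decreasing in $B$. The capacity is increasing in both sets.
\item Under $\PP_\nu$, the probability that $X_i\in B$ and $X_l\in A$ for some $i<l\le n$ is at most $\sum_{j=1}^{n-1}\pi(h_j\beta)$. The probability that $X_i\in A$ and $X_l\in B$ for some $i<l\le n$ is at most $\sum_{j=1}^{n-1}\pi(h_j\alpha)$.
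\item Let $K$ be reversible, $m\in\R$ and $t>0$. If $u\in L^2(\pi)$ satisfies $u\ge m+t$ on $A$ and $u\le m$ on $B$, then $\capa(A,B)\le\cE(u)/t^2$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $w=1$ on $A$, $w=0$ on $B$, and $w=Kw$ elsewhere. This gives the first identity in (i). Integrating it against $1$ and against $w$ gives the others. In (ii) the claim about $w$ is clear. Consequently $\pi(\beta)$ is increasing in $A$ and $\pi(\alpha)$ is increasing in $B$.

On the first event in (iii), let $j$ be the last visit to $B$ before time $l$. Then $j\le n-1$, $X_j\in B$, and after time $j$ the chain hits $A$ before $B$. For fixed $j$ this has probability $\pi(h_j\beta)$. The second event is treated in the same way, using $\PP_x(\tau_B<\tau_A)\le1-w(x)$.

For (iv), part (i) and the Cauchy--Schwarz inequality for the symmetric form $\langle\cdot,(\Id-K)\cdot\rangle$ give $t\capa(A,B)\le\langle u,(\Id-K)w\rangle\le\sqrt{\cE(u)\capa(A,B)}$.
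\end{proof}

Next we add up the potentials of dyadic level sets. The pointwise estimate (iii) below is what allows us to dispense with reversibility and stationarity.

\begin{lem}\label{lem:dyadic}
Let $v\in L^1(\pi)$, $G\in\mathcal F_\cX$, and let $J\subset\Z$ be a finite interval. Put
\[
A_i=G\cap\{v>2^i\},\qquad B_i=G\cap\{v\le2^{i-1}\},\qquad\kappa_i=\capa(A_i,B_i),
\]
and let $w_i,\alpha_i,\beta_i$ belong to $(A_i,B_i)$. Define $w=\sum_{i\in J}2^iw_i$, $g=(\Id-K)w$ and $Q=\sum_{i\in J}4^i\kappa_i$. Then
\begin{enumerate}[label=(\roman*)]
\item $\pi(vg)\ge Q/2$;
\item $0\le w\le4v_+$ on $G$;
\item $wg\le8\sum_{i\in J}4^i\alpha_i$ on $\cX$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $g=\sum_{i\in J}2^i(\alpha_i-\beta_i)$, with $\pi(v\alpha_i)\ge2^i\kappa_i$ and $\pi(v\beta_i)\le2^{i-1}\kappa_i$. This proves (i). If $x\in G$ and $w_i(x)>0$, then $x\notin B_i$, so $2^i<2v(x)$. Summing over such $i$ gives (ii).

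If $x$ lies in no $A_i$ with $i\in J$, then $g(x)\le0$ and (iii) holds. Otherwise let $l$ be the largest index in $J$ with $x\in A_l$. If $i\in J$ and $i\ge l+2$, then $l+1\in J$, so $v(x)\le2^{l+1}\le2^{i-1}$ and $w_i(x)=0$. Hence $w(x)\le2^{l+2}$. For $i\le l$ we have $A_i\supseteq A_l$ and $B_i\subseteq B_l$, so $w_i\ge w_l$ and $\alpha_i(x)\le\alpha_l(x)$. For $i\in J$ with $i>l$ we have $\alpha_i(x)=0$. Thus $g(x)\le2^{l+1}\alpha_l(x)$, and $w(x)g(x)\le8\cdot4^l\alpha_l(x)$.
\end{proof}

\begin{prop}\label{prop:upper}
For every $n\in\N$ we have $e_n\le70\,\Gamma_n+8\,b_n$.
\end{prop}

\begin{proof}
Let $\norm f_p\le1$ and $Y=\sgn(S_nf-\pi(f))$. The signed measure $D\mapsto\E_\nu[Y S_n\one_D]$ has a $\pi$-density $u$ with $\vert u\vert\le\bar h_n$, and we fix versions for which this holds everywhere. Thus
\begin{equation}\label{equ:dual}
\E_\nu[Y S_n\varphi]=\pi(u\varphi)\qquad\text{for all }\varphi\in L^p(\pi).
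\end{equation}
The set $G=\{\bar h_n\le2\}$ has $\pi(G)\ge1/2$ by Markov's inequality. Let $m\in[-2,2]$ be a median of $u$ under $\pi(\,\cdot\mid G)$, and put $v=u-m$. By \eqref{equ:dual},
\begin{equation}\label{equ:by_v}
\E_\nu\vert S_nf-\pi(f)\vert=\pi\big(v\,(f-\pi(f))\big)\le2\norm v_q .
\end{equation}
On $G^c$ we have $\vert v\vert\le\bar h_n+2\le4(\bar h_n-1)$, so
\begin{equation}\label{equ:off_G}
\norm{v\one_{G^c}}_q\le4b_n.
\end{equation}

To bound $v$ on $G$, apply Lemma \ref{lem:dyadic} with $J=\{-N,\dots,1\}$, $N\in\N$. Then $0\le w\le4$. Let $Z=\sum_{j=1}^ng(X_j)$. Since $\pi(g)=0$, part (i) of the lemma and \eqref{equ:dual} give
\begin{equation}\label{equ:Z_lower}
nQ/2\le n\,\pi(ug)=\E_\nu[YZ]\le\E_\nu\vert Z\vert .
\end{equation}
On the other hand, $Z^2\le2\sum_{j=1}^ng(X_j)\sum_{k=j}^ng(X_k)$, and by telescoping
\[
\E_\nu\Big[\sum_{k=j}^ng(X_k)\,\Big\vert\,X_j\Big]=w(X_j)-\E_\nu[w(X_{n+1})\mid X_j].
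\]
Each $\alpha_i$ vanishes outside $G$, so part (iii) of the lemma yields $\pi(\bar h_nwg)\le16Q$. Using \eqref{equ:Z_lower} in the last step, we obtain
\[
\E_\nu[Z^2]\le2n\,\pi(\bar h_nwg)-2\,\E_\nu[Z\,w(X_{n+1})]\le32nQ+8\,\E_\nu\vert Z\vert\le72\,\E_\nu\vert Z\vert .
\]
Since $(\E_\nu\vert Z\vert)^2\le\E_\nu[Z^2]$, this forces $\E_\nu\vert Z\vert\le72$, and so $nQ\le144$. Letting $N\to\infty$ we arrive at
\[
n\sum_{i\le1}4^i\kappa_i\le144 .
\]

Every $B_i$ contains $G\cap\{u\le m\}$, so $\pi(B_i)\ge1/4$. Therefore $\pi(A_i)^{2/q}\le\Gamma_n^2(1+n\kappa_i)$. As $v\le4$ on $G$, we have $v_+^2\one_G\le\sum_{i\le1}4^{i+1}\one_{A_i}$. The triangle inequality in $L^{q/2}(\pi)$, which is available because $q\ge2$, now gives
\[
\norm{v_+\one_G}_q^2\le4\sum_{i\le1}4^i\pi(A_i)^{2/q}\le4\,\Gamma_n^2\Big(\frac{16}3+144\Big)\le600\,\Gamma_n^2 .
\]
Replacing $(Y,u,m)$ by $(-Y,-u,-m)$ gives the same bound for $v_-$. Hence $\norm{v\one_G}_q\le\sqrt{1200}\,\Gamma_n\le35\,\Gamma_n$, and the claim follows from \eqref{equ:by_v} and \eqref{equ:off_G}.
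\end{proof}

We turn to lower bounds. Testing \eqref{equ:error} with an indicator function shows that, for every set $A$ with $\pi(A)>0$,
\begin{equation}\label{equ:miss}
e_n\ge\pi(A)^{1/q}\,\PP_\nu(\tau_A>n).
\end{equation}
The next lemma applies this to sets of small capacity. It holds for every chain.

\begin{lem}\label{lem:rare}
If $(A,B)$ is admissible and $(n-1)\capa(A,B)\le2^{-7}$, then $\pi(A)^{1/q}\le32\,e_n$.
\end{lem}

\begin{proof}
Suppose that $e_n<\pi(A)^{1/q}/32$, so that in particular $b_n<1/32$. For $G=\{\bar h_n\le2\}$ we have $\pi(G^c)\le b_n^q\le\pi(A)/32$. Put $A'=A\cap G$ and $B'=B\cap G$. Then $\pi(A')\ge\pi(A)/2$ and
\[
\PP_\nu(\tau_{B'}\le n)\ge\pi(\bar h_n\one_{B'})\ge\pi(B')-b_n\ge\frac14-\frac1{32}-\frac1{32}=\frac3{16}.
\]
The probability that both $A'$ and $B'$ are visited up to time $n$ is zero if $n=1$. If $n\ge2$, then by Lemma \ref{lem:capacity} it is at most
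\[
n\,\pi\big(\bar h_n(\alpha_{A',B'}+\beta_{A',B'})\big)\le4n\capa(A',B')\le8(n-1)\capa(A,B)\le\frac1{16}.
\]
Hence $\PP_\nu(\tau_{A'}>n)\ge1/8$. Now \eqref{equ:miss} gives $e_n\ge\pi(A)^{1/q}/16$, a contradiction.
\end{proof}

\begin{lem}\label{lem:energy}
Let $K$ be reversible, let $m$ be a $\pi$-median of $u\in L^2(\pi)$, and let $t>0$ satisfy $n\,\cE(u)\le2^{-7}t^2$. Then $\pi(\vert u-m\vert\ge t)^{1/q}\le64\,e_n$.
\end{lem}

\begin{proof}
For $A=\{u\ge m+t\}$ and $B=\{u\le m\}$, Lemma \ref{lem:capacity}(iv) gives $n\capa(A,B)\le2^{-7}$. So $\pi(A)^{1/q}\le32\,e_n$ by Lemma \ref{lem:rare}. The same argument applies to $-u$.
\end{proof}

The following lemma transfers information from the chain started in $\nu$ to the stationary chain. Let $(\xi_i)_{i\ge0}$ be a chain with kernel $K$ and $\xi_0\sim\pi$, and set
\[
V_l(g)=\sum_{i=1}^l\big(g(\xi_i)-K^ig(\xi_0)\big).
\]
We also use the polynomials $P_n(\lambda)=\frac1n\sum_{i=0}^{n-1}\lambda^i$. Note that $\bar h_n-1=P_n(K^*)(h-1)$.

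\begin{lem}\label{lem:transfer}
Suppose that Assumption \ref{ass:positive} holds and $e_n\le2^{-8}$. Then, for all integers $1\le l\le2n/3$ and all $g\in L^p(\pi)$,
\[
\E\vert V_l(g)\vert\le90\,n\,e_n\norm g_p .
\]
\end{lem}

\begin{proof}
Put $j=n-l\ge n/3$. For $\lambda\in[0,1]$ the inequality of arithmetic and geometric means gives $\lambda^{(j-1)/2}\le P_j(\lambda)\le3P_n(\lambda)$. Moreover, $\lambda^{j-1}(1-\lambda)\le1/j\le3/n$. The spectrum of $K=K^*$ lies in $[0,1]$ and $\norm{\bar h_n-1}_2\le b_n\le e_n$. So the spectral theorem yields
\[
\norm{h_j-1}_2\le3e_n,\qquad n\,\cE(h_j)\le27e_n^2\le2^{-11}.
\]
By the first bound, a median $m$ of $h_j$ satisfies $\vert m-1\vert\le3\sqrt2\,e_n\le1/4$. By the second, Lemma \ref{lem:energy} applies with $t=1/4$. Thus
\begin{equation}\label{equ:hj_small}
\pi(h_j<1/2)^{1/q}\le64\,e_n .
\end{equation}

Let $\psi(x)=\E[\,\vert V_l(g)\vert\mid\xi_0=x]$, so that $\norm\psi_p\le2l\norm g_p$. For $Z=n(S_ng-\pi(g))$ we have
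\[
Z-\E_\nu[Z\mid X_1,\dots,X_j]=\sum_{i=1}^l\big(g(X_{j+i})-K^ig(X_j)\big).
\]
Hence $\pi(h_j\psi)\le2\,\E_\nu\vert Z\vert\le2ne_n\norm g_p$. With H\"older's inequality and \eqref{equ:hj_small} we conclude that
\[
\pi(\psi)\le2\pi(h_j\psi)+\norm\psi_p\,\pi(h_j<1/2)^{1/q}\le\Big(4+\frac43\cdot64\Big)ne_n\norm g_p\le90\,ne_n\norm g_p.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:lower}
Under Assumption \ref{ass:positive} we have $e_n\ge2^{-51}\,\Gamma_n$ for every $n\in\N$.
\end{prop}

\begin{proof}
Fix an admissible pair $(A,B)$, and write $a=\pi(A)$ and $\kappa=\capa(A,B)$. We have to show $e_n\ge2^{-51}a^{1/q}(1+n\kappa)^{-1/2}$, so we may assume
\begin{equation}\label{equ:small}
e_n\le2^{-15}a^{1/q}.
\end{equation}
Positivity of $K$, applied to $\one_{A^c}-\pi(A^c)$, gives
\begin{equation}\label{equ:two_steps}
\PP(\xi_0\notin A,\ \xi_1\notin A)=\langle\one_{A^c},K\one_{A^c}\rangle\ge\pi(A^c)^2\ge\frac1{16}.
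\end{equation}
If $n\le2$, then $P_n\ge1/2$ on $[0,1]$, so $\norm{h-1}_1\le\norm{h-1}_2\le2e_n$. In that case \eqref{equ:two_steps} implies $\PP_\nu(\tau_A>n)\ge1/16-2e_n\ge1/32$, and \eqref{equ:miss} contradicts \eqref{equ:small}. Thus $n\ge3$. We set
\[
r=\lfloor n/3\rfloor\ge n/5,\qquad L=2^{25},\qquad N=Lr\ge2^{22}n,\qquad f=a^{-1}\one_A-1 .
\]
Note that $\pi(f)=0$, $\norm f_1\le2$ and $\norm f_p\le2a^{-1/q}$.

\medskip\noindent\textit{Step 1: $K^Nf$ is small.}
Let $u=K^N\sgn(K^Nf)$, and let $m$ be a median of $u$. Then $\vert u-m\vert\le2$ and
\[
n\,\cE(u)\le n\sup_{\lambda\in[0,1]}\lambda^{2N}(1-\lambda)\le\frac n{2N}\le2^{-23}.
\]
So Lemma \ref{lem:energy} applies with $t=2^{-8}$. By self-adjointness, H\"older's inequality and \eqref{equ:small},
\begin{equation}\label{equ:KN}
\norm{K^Nf}_1=\pi\big(f\,(u-m)\big)\le2^{-8}\norm f_1+2\cdot64\,e_n\norm f_p\le2^{-6}.
\end{equation}

\medskip\noindent\textit{Step 2: a martingale controlled by $e_n$.}
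Put $\varphi=f-K^Nf$ and $U=\sum_{i=1}^NK^if$. Since $K(\varphi+U)=U$, the process
\[
W_l=\sum_{i=1}^l\varphi(\xi_i)+U(\xi_l)-U(\xi_0),\qquad l\ge0,
\]
is a martingale with $W_0=0$ and stationary increments. Subtracting $\E[W_r\mid\xi_0]=0$ gives $W_r=V_r(\varphi)+U(\xi_r)-K^rU(\xi_0)$. With $g=\sum_{i=0}^{L-1}K^{ir}f$ we have $U=\sum_{i=1}^rK^ig$, and therefore
\[
U(\xi_r)-K^rU(\xi_0)=\E[V_{2r}(g)-V_r(g)\mid\xi_0,\dots,\xi_r].
\]
Here $\norm\varphi_p\le2\norm f_p$, $\norm g_p\le L\norm f_p$ and $2r\le2n/3$. So Lemma \ref{lem:transfer} yields
\begin{equation}\label{equ:W_upper}
\E\vert W_r\vert\le90\,(2+2L)\,ne_n\norm f_p\le2^{34}\,ne_n\,a^{-1/q}.
\end{equation}

\medskip\noindent\textit{Step 3: the martingale moves on a short block.}
Let
\[
k=\min\big\{r,\max\{1,\lfloor1/(8\kappa)\rfloor\}\big\}\ge\frac{n}{16(1+n\kappa)},
\]
where $k=r$ if $\kappa=0$. The event $F=\{\xi_0,\dots,\xi_k\notin A\}$ has probability at least $1/16$. For $k=1$ this is \eqref{equ:two_steps}. For $k\ge2$ we have $k\kappa\le1/8$, and Lemma \ref{lem:capacity}(iii) for the stationary chain gives $\PP(F)\ge\pi(B)-k\kappa\ge1/8$.

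Let $W_k'$ be obtained by evaluating $W_k$ on the reversed path $(\xi_k,\dots,\xi_0)$. By reversibility it has the same law as $W_k$. In the sum of the two the terms with $U$ cancel:
\[
W_k+W_k'=\sum_{i=1}^k\big(f(\xi_{i-1})+f(\xi_i)\big)-R,\qquad R=\sum_{i=1}^k\big(K^Nf(\xi_{i-1})+K^Nf(\xi_i)\big).
\]
On $F$ the first sum equals $-2k$, while $\PP(\vert R\vert\ge k)\le1/32$ by \eqref{equ:KN} and Markov's inequality. So $\PP(\vert W_k+W_k'\vert\ge k)\ge1/32$, and consequently
\begin{equation}\label{equ:block}
\PP(\vert W_k\vert\ge k/2)\ge\frac1{64}.
\end{equation}

\medskip\noindent\textit{Step 4: adding the blocks.}
Let $d=\lfloor r/k\rfloor\ge r/(2k)$ and $D_i=W_{ik}-W_{(i-1)k}$ for $1\le i\le d$. Let $T$ be the number of indices with $\vert D_i\vert\ge k/2$. By \eqref{equ:block} and stationarity, $\E[T]\ge d/64$. Since $T\le d$, it follows that $\PP(T\ge d/128)\ge1/128$. On this event
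\[
\Big(\sum_{i=1}^dD_i^2\Big)^{1/2}\ge\frac k2\sqrt{\frac d{128}}\ge\frac{\sqrt{kr}}{32}.
\]
Burkholder's weak type inequality \cite[Theorem 3.1]{Bur73} states that any integrable martingale differences $D_1,\dots,D_d$ satisfy
\[
t\,\PP\Big(\big(\textstyle\sum_{i}D_i^2\big)^{1/2}\ge t\Big)\le3\,\E\big\vert\textstyle\sum_iD_i\big\vert\qquad\text{for all }t>0 .
\]
With $t=\sqrt{kr}/32$ and $kr\ge n^2/(80(1+n\kappa))$ we obtain
\[
\E\vert W_r\vert\ge\E\vert W_{dk}\vert\ge\frac{\sqrt{kr}}{3\cdot2^{12}}\ge\frac{2^{-17}\,n}{\sqrt{1+n\kappa}}.
\]
Comparing this with \eqref{equ:W_upper} finishes the proof.
\end{proof}

It remains to bring in the gap. If $s<\infty$, then $P_k(K)=\frac1k(\Id-K^k)(\Id-K)^{-1}$ on $L_0^2(\pi)$. Hence
\begin{equation}\label{equ:average}
\norm{P_k(K)}_{L_0^2(\pi)\to L_0^2(\pi)}\le\frac12\qquad\text{for }k=\lceil4s\rceil .
\end{equation}
For reversible chains the next result is the classical capacitary criterion for a Poincar\'e inequality, cf. \cite{Maz11,SS19}. For non-reversible chains on finite spaces, related results are the Cheeger inequality \cite[Theorem 1.5]{Cha23} and Hermon's description of relaxation times by hitting times, see the account in \cite[Section 1.9]{Cha23}.

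\begin{prop}\label{prop:gap_capacity}
Let $\sigma$ be the supremum of $\pi(A)/\capa(A,B)$ over all admissible pairs. Then $s/46\le\sigma\le16s$.
\end{prop}

\begin{proof}
Let $s<\infty$, let $(A,B)$ be admissible and write $w=w_{A,B}$. By Lemma \ref{lem:capacity}(i) and $0\le w\le1$,
\[
\langle w,w-K^jw\rangle=\sum_{i=0}^{j-1}\langle w,K^i(\alpha_{A,B}-\beta_{A,B})\rangle\le j\capa(A,B).
\]
We average over $0\le j<k=\lceil4s\rceil$ and use \eqref{equ:average} to get
\[
\tfrac12\Var_\pi(w)\le\langle w,w-P_k(K)w\rangle\le2s\capa(A,B).
\]
As $\Var_\pi(w)\ge\pi(A)\pi(B)\ge\pi(A)/4$, this shows $\sigma\le16s$.

Now let $\sigma<\infty$. Take $u\in L_0^2(\pi)$ with median $m$, and apply Lemma \ref{lem:dyadic} to $v=u-m$ and $G=\cX$. Parts (i) and (ii) give
\[
Q/2\le\pi(vg)=\langle(\Id-K^*)u,w\rangle\le4\norm{(\Id-K^*)u}_2\norm{v_+}_2 .
\]
Letting $J$ increase to $\Z$, we find
\[
\norm{v_+}_2^2\le4\sum_{i\in\Z}4^i\pi(A_i)\le4\sigma\sum_{i\in\Z}4^i\kappa_i\le32\sigma\norm{(\Id-K^*)u}_2\norm{v_+}_2 .
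\]
The same holds for $v_-$, so $\norm u_2\le\norm v_2\le46\sigma\norm{(\Id-K^*)u}_2$. Thus $\Id-K^*$ is injective on $L_0^2(\pi)$ and has closed range. A Hilbert space contraction has the same fixed points as its adjoint. Hence $\Id-K$ is injective on $L_0^2(\pi)$ as well, and the range of $\Id-K^*$ is dense. So $\Id-K^*$, and with it $\Id-K$, has an inverse of norm at most $46\sigma$.
\end{proof}

For the bias we iterate \eqref{equ:average}, as is done in continuous time in \cite[Corollary 9]{EL26}, and interpolate as in \cite{Rud12}.

\begin{lem}\label{lem:bias}
If $s<\infty$, then $b_n\le\min\{1,6qs/n\}\norm{h-1}_q$ for every $n\in\N$.
\end{lem}

\begin{proof}
Since $P_n(K^*)$ is a contraction, $b_n\le\norm{h-1}_q$. Let $k=\lceil4s\rceil$, $T=P_k(K^*)$ and $\Pi g=\pi(g)$. For $i\ge0$ the operator $T^i-\Pi$ has norm at most $2^{-i}$ on $L^2(\pi)$, by \eqref{equ:average}, and at most $2$ on $L^\infty(\pi)$. Both bounds also hold for complex-valued functions. By the Riesz--Thorin theorem its norm on $L^q(\pi)$ is at most $2^{1-2/q}2^{-2i/q}$. Hence $z=\sum_{i\ge0}T^i(h-1)$ converges in $L^q(\pi)$, solves $(\Id-T)z=h-1$, and satisfies
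\[
\norm z_q\le\frac{2}{2^{2/q}-1}\norm{h-1}_q\le\frac{3q}2\norm{h-1}_q .
\]
By telescoping, $P_n(K^*)(\Id-(K^*)^j)$ has norm at most $2j/n$ on $L^q(\pi)$. Averaging over $0\le j<k$ gives
\[
b_n=\norm{P_n(K^*)(\Id-T)z}_q\le\frac{k-1}n\norm z_q\le\frac{6qs}n\norm{h-1}_q.\qedhere
\]
\end{proof}

The theorems of Section \ref{sec:results} now follow.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound is Proposition \ref{prop:upper}. Proposition \ref{prop:lower} and $e_n\ge b_n$ give the lower bound with $c=2^{-52}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
Since $\sqrt{1+x}\ge x^\gamma$ for $x\ge0$, we have $\Gamma_n\le H_\gamma n^{-\gamma}$. So the upper bound follows from Proposition \ref{prop:upper}. For the lower bound recall that $e_n\ge b_n$, and let $(A,B)$ be admissible with capacity $\kappa$. If $\kappa=0$, then Lemma \ref{lem:rare} applies to every $n$, and $\sup_nn^\gamma e_n=\infty$. Otherwise it applies to $n=1+\lfloor2^{-7}/\kappa\rfloor\ge2^{-7}/\kappa$ and gives
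\[
n^\gamma e_n\ge\frac{2^{-7\gamma}}{32}\,\pi(A)^{1/q}\kappa^{-\gamma}\ge\frac1{400}\,\pi(A)^{1/q}\kappa^{-\gamma}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
We have $H_{1/q}=\sigma^{1/q}$. By Proposition \ref{prop:gap_capacity} it follows that $\Gamma_n\le(16s/n)^{1/q}$. Inserting this and Lemma \ref{lem:bias} into Theorem \ref{thm:main} proves \eqref{equ:gap_upper}. The same proposition gives $H_{1/q}\ge s^{1/q}/\sqrt{46}\ge s^{1/q}/7$, so \eqref{equ:gap_lower} follows from Theorem \ref{thm:rates} with $\gamma=1/q$.
\end{proof}

\end{document}
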